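# Optimal Rates of Approximation of Fixed Points of Weak Bregman Relatively Nonexpansive Mappings under Hölder Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wan, Yuan and Zheng proved that a Mann-type projection algorithm with errors converges strongly to the Bregman projection $p$ of the initial point onto the fixed point set of a weak Bregman relatively nonexpansive mapping. We construct an algorithm that converges to $p$ under the same hypotheses and also adapts to the regularity of the problem. Suppose that the Bregman function is $q$-convex and $s$-smooth on bounded sets, that the mapping satisfies a Hölder error bound of exponent $\gamma$ near $p$, that the Bregman distance from the initial point grows with order $\sigma$ along the fixed point set, and that the errors decay fast enough. Without knowing these exponents, the algorithm converges in norm at the rate
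$$O(n^{-\kappa}),\qquad \kappa=\frac{\gamma}{q\sigma-\gamma\max\{s,\sigma\}},$$
if $s,\gamma,\sigma$ are rational, and with an arbitrarily small loss in the exponent otherwise. It converges geometrically if the denominator vanishes. For each choice of exponents we give a space and a Bregman function for which no deterministic method can guarantee a better order. The original algorithm, without relaxation, attains this order when $\sigma=q$, but can miss it otherwise, even in Hilbert space.

## 1. Introduction

In what follows, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, and $f:E\to\mathbb R$ is a Legendre function with conjugate $f^*$. We write
$$D(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$$
for the Bregman distance, $\operatorname{proj}^f_Zx$ for the minimizer of $D(\cdot,x)$ on a closed convex set $Z$, and $F(T)$ for the fixed point set of $T:C\to C$. The set
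$$H(u,y)=\{z\in E:D(z,y)\le D(z,u)\}$$
is a closed half-space or all of $E$.

Projecting a fixed initial point onto outer approximations of a solution set goes back to Haugazeau [1]. Nakajo and Takahashi [2] used this idea for nonexpansive mappings, Matsushita and Takahashi [3] for relatively nonexpansive mappings, and Bauschke and Combettes [4] for Bregman distances. Versions with nested sets were studied in [5, 6]. Chen, Wan, Yuan and Zheng [7] considered the iteration
$$
\begin{aligned}
&x_0\in C,\qquad C_0=C,\qquad u_n=x_n+e_n\in C,\\
&y_n=\nabla f^*\big((1-\lambda_n)\nabla f(u_n)+\lambda_n\nabla f(Tu_n)\big),\\
&C_{n+1}=C_n\cap H(u_n,y_n),\qquad x_{n+1}=\operatorname{proj}^f_{C_{n+1}}x_0 .
\end{aligned}\tag{1.1}
$$
Here we have merged their two averaging steps by putting $\lambda_n=(1-\alpha_n)\beta_n\in[0,1]$, and omitted their sets $Q_n$, which impose no further constraint. We also require $u_n\in C$, so that $Tu_n$ is defined, and use $u_0$ in the first cut.

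**Theorem CWYZ** ([7, Theorem 3.1]). *Let $f$ be bounded, uniformly Fréchet differentiable and totally convex on bounded sets, and let $T$ be weak Bregman relatively nonexpansive. If $\liminf\lambda_n>0$ and $e_n\to0$, then $x_n\to p=\operatorname{proj}^f_{F(T)}x_0$.*

This theorem gives no estimate of $\|x_n-p\|$. Later developments include the finite-dimensional trichotomy of Bauschke, Chen and Wang [8] and the treatment of countable constraint systems by Uba [9]. These do not estimate $\|x_n-p\|$ either.

The closest quantitative results known to us are set in Hilbert or Euclidean spaces. Under a Hölder error bound of exponent $\gamma<1$, Borwein, Li and Tam [10] obtain the rate $O(n^{-\gamma/(2-2\gamma)})$ for iterations of averaged operators. Their limit is some fixed point, not necessarily the nearest one. Park and Ryu [11] study accelerated and restarted methods for nonexpansive mappings. For the nearest point problem, Barros, Guigues, Behling and Santos [12] give rates for Halpern iterations under Hölder error bounds.

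We determine the best order at which $p$ itself can be approximated, for the mappings of Theorem CWYZ that satisfy the conditions (H1)–(H3) below. Theorem 3.2 gives one algorithm that converges whenever Theorem CWYZ applies and that has the rates stated in the abstract. Theorem 3.4 gives matching lower bounds for deterministic methods. Example 3.6 exhibits a mapping on which (1.1) has error of order $n^{-1/3}$, while the new algorithm has error $O(n^{-1/2})$.

Several tools are borrowed. We use Bregman proximal stabilization as in bundle methods [13], restarts [14], parallel restart schedules [15], Levin's time sharing [16], and a selection rule in the spirit of Lepskii [17]. The lower bound adapts the resisting oracle of Nemirovsky and Yudin [18]; see also [19].

## 2. Preliminaries

**Definition 2.1** ([7]). A mapping $T:C\to C$ with $F(T)\ne\emptyset$ is *weak Bregman relatively nonexpansive* if

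- $D(z,Tx)\le D(z,x)$ for all $z\in F(T)$ and $x\in C$;
- $v_n\to v$ and $v_n-Tv_n\to0$ imply $v\in F(T)$.

Our standing assumption is the following.

**(A)** The function $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, $T$ is weak Bregman relatively nonexpansive, and $x_0\in C$.

Total convexity on bounded sets means that $\inf\{D(y,z):z\in B,\ \|y-z\|=t\}>0$ for all bounded $B$ and all $t>0$.

We use some standard facts; see [7, Section 2]. The function $f$ is Lipschitz on bounded sets, and $\nabla f$ is continuous. The range of $\nabla f$ is the convex set $\operatorname{int}\operatorname{dom}f^*$, on which $\nabla f^*$ is its inverse and $D(z,\nabla f^*(\cdot))$ is convex. The set $F(T)$ is closed and convex. We put
$$F=F(T),\qquad h=D(\cdot,x_0),\qquad p=\operatorname{proj}^f_Fx_0 .$$

**Definition 2.2.** For $1<s\le2\le q<\infty$ and $0<\gamma\le1\le\sigma\le q$, consider these conditions.

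**(H1)** On each bounded set there are $c,L>0$ such that
$$D(z,x)\ge c\|z-x\|^q,\qquad \|\nabla f(z)-\nabla f(x)\|\le L\|z-x\|^{s-1}.$$

**(H2)** For some $K_0$, $\operatorname{dist}(u,F)\le K_0\|u-Tu\|^\gamma$ for all $u\in C$ near $p$.

**(H3)** For some $K_0$, $\|z-p\|^\sigma\le K_0\,(h(z)-h(p))$ for all $z\in F$ near $p$.

Set
$$m=\max\{s,\sigma\},\qquad \nu=\frac{q-1}{s-1}\ge1 .$$
Then $q\sigma\ge\gamma m$, with equality exactly when $q=s=2$ and $\gamma=\sigma=1$. If $q\sigma>\gamma m$, set
$$\kappa=\frac{\gamma}{q\sigma-\gamma m},\qquad \zeta=\frac{\sigma}{q\sigma-\gamma m}.$$

**Remark 2.3.** Condition (H1) gives $D(z,x)\le L\|z-x\|^s$ on bounded sets. For $1<r<\infty$, the function $\|\cdot\|_r^r$ on $\ell_r$ or $L^r$ satisfies (H1) with $s=\min\{r,2\}$ and $q=\max\{r,2\}$; see [20].

Under (H1), condition (H3) always holds with $\sigma=q$, by Lemma 2.5 below. It holds with $\sigma=1$ if the fixed point is unique.

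Since (H2) is local, it does not force $I-T$ to be demiclosed. For instance, the mapping of [7, Example 2.8] is not Bregman relatively nonexpansive, but satisfies (H2) and (H3) with $\gamma=\sigma=1$.

We write $\lesssim$ for an inequality up to a constant factor. The factor may depend on the fixed data and on the bounded set under consideration, but not on the running points or indices.

**Lemma 2.4.** *Let $B$ be bounded. For each $t>0$ there is $\psi(t)>0$ such that, if $z\in B$, $y\in E$ and $\|y-z\|\ge t$, then*
$$D(z,y)\ge\psi(t),\qquad D(y,z)\ge\frac{\psi(t)}t\|y-z\|,\qquad \|\nabla f(y)-\nabla f(z)\|\ge\frac{\psi(t)}t .$$
*Under (H1) one can take $\psi(t)\gtrsim t^q$ for $t\le1$.*

*Proof.* Let $\psi(t)$ be the infimum of $\min\{D(z,y),D(y,z)\}$ over $z\in B$ and $\|y-z\|=t$. It is positive by total convexity, and (H1) gives the last assertion. For a unit vector $d$, convexity of $r\mapsto f(z+rd)$ shows that $D(z,z+rd)$ and $D(z+rd,z)/r$ are nondecreasing in $r>0$. This proves the first two inequalities. The third follows from $D(y,z)\le\langle\nabla f(y)-\nabla f(z),y-z\rangle$. ∎

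**Lemma 2.5.** *Let $g=D(\cdot,x)+\mu D(\cdot,c)$, where $x,c\in E$ and $\mu\ge0$. On a nonempty closed convex set $Z$, the function $g$ has a unique minimizer $v$, and*
$$g(z)-g(v)\ge(1+\mu)D(z,v)\qquad(z\in Z).$$

*Proof.* The function $g$ is continuous and strictly convex, and it is coercive by Lemma 2.4. Hence $v$ exists and is unique. Since $g-(1+\mu)f$ is affine,
$$g(z)-g(v)=(1+\mu)D(z,v)+\langle\nabla g(v),z-v\rangle .$$
The last term is nonnegative by optimality. ∎

When $T$ is evaluated at a point $u$ in place of an intended point $v$, we use the residual
$$R(v,u)=\min\{1,\ \|u-v\|+\|u-Tu\|\}.$$

**Lemma 2.6.** *Assume (H1). Let $B$ be bounded and $\lambda_*>0$. There is $M\ge1$ with the following property. Let $v,v',u\in B\cap C$, $\lambda\in[\lambda_*,1]$ and $y=\nabla f^*((1-\lambda)\nabla f(u)+\lambda\nabla f(Tu))$. If $v'\in H(u,y)$, then*
$$R(v,u)^{q\nu}\le M\big(D(v',v)+\|u-v\|^{q/\nu}\big).$$
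*If $\lambda=1$, the exponent $q\nu$ on the left can be replaced by $q$.*

*Proof.* Put $S=D(v',v)+\|u-v\|^{q/\nu}$. Then
$$\|v'-v\|\lesssim S^{1/q},\qquad \|u-v\|\lesssim S^{1/q},\qquad \|\nabla f(u)-\nabla f(v)\|\lesssim\|u-v\|^{s-1}\le S^{(q-1)/q}.$$
The three-point identity therefore gives
$$D(v',y)\le D(v',u)=D(v',v)+D(v,u)+\langle\nabla f(v)-\nabla f(u),v'-v\rangle\lesssim S .$$
By Lemma 2.4, $\min\{1,\|v'-y\|\}\lesssim S^{1/q}$, and hence $\min\{1,\|u-y\|\}\lesssim S^{1/q}$. This settles the case $\lambda=1$, where $y=Tu$.

In general, if $\|u-y\|\le1$, then Lemma 2.4 and (H1) give
$$\min\{1,\|u-Tu\|\}^{q-1}\lesssim\|\nabla f(Tu)-\nabla f(u)\|=\lambda^{-1}\|\nabla f(y)-\nabla f(u)\|\lesssim\|u-y\|^{s-1}.$$
Thus $\min\{1,\|u-Tu\|\}^\nu\lesssim\min\{1,\|u-y\|\}$. This also holds trivially if $\|u-y\|>1$. It follows that $R(v,u)^\nu\lesssim S^{1/q}$. ∎

**Lemma 2.7.** *Assume (H2) and (H3). There are $\delta\in(0,1/2]$ and $K>0$ such that, for all $u,v\in C$ with $\|v-p\|\le\delta$,*
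$$K^{-1}\|v-p\|^\sigma\le h(v)-h(p)+K\,R(v,u)^\gamma .$$

*Proof.* Choose $\delta$ so that (H2) and (H3) hold within distance $2\delta$ of $p$. Put $d=\operatorname{dist}(v,F)\le\delta$ and $R=R(v,u)$. If $R\ge\delta$, then $d\le R\le R^\gamma$. Otherwise $\|u-p\|\le2\delta$, and $d\le\|u-v\|+K_0\|u-Tu\|^\gamma$. In both cases $d\lesssim R^\gamma$.

Choose $z\in F$ with $\|z-v\|=d$. Then $\|z-p\|\le2\delta$. If $L_h$ is a Lipschitz constant of $h$ on this ball, then
$$\|v-p\|^\sigma\lesssim d+\|z-p\|^\sigma\lesssim d+h(z)-h(p)\le h(v)-h(p)+(1+L_h)d .$$
The assertion follows. ∎

We next estimate the iterates (1.1). A short proof of their convergence is included for completeness.

**Proposition 2.8.** *Assume (A), $\liminf\lambda_n>0$ and $e_n\to0$. Then (1.1) is well defined, $F\subset C_n$ for all $n$, and $x_n\to p$.*

*Assume also (H1), (H2) and $\|e_n\|=O(n^{-\nu r})$ for some $r>0$. Put $\bar q=q$ if $\lambda_n\equiv1$, and $\bar q=q\nu$ otherwise. Then*
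$$\|x_n-p\|=O(n^{-\rho/q}),\qquad \rho=\min\Big\{\frac{\gamma}{\bar q-\gamma},\ \frac{\gamma qr}{\bar q}\Big\}.$$

*Proof.* For $z\in F$,
$$D(z,y_n)\le(1-\lambda_n)D(z,u_n)+\lambda_nD(z,Tu_n)\le D(z,u_n).$$
Hence $F\subset C_n$, and the iteration is well defined. The numbers $\Delta_n=h(p)-h(x_n)$ are nonnegative, and Lemma 2.5 gives
$$D(p,x_n)\le\Delta_n,\qquad D(x_k,x_n)\le\Delta_n-\Delta_k\quad(k\ge n).\tag{2.1}$$
By Lemma 2.4, $(x_n)$ is bounded and Cauchy. Its limit $x$ lies in every $C_n$, so $D(x,y_n)\le D(x,u_n)\to0$ and $y_n\to x$. Consequently
$$\nabla f(Tu_n)-\nabla f(u_n)=\lambda_n^{-1}\big(\nabla f(y_n)-\nabla f(u_n)\big)\to0 .$$
Lemma 2.4 yields $Tu_n-u_n\to0$. Thus $x\in F$, and $h(x)\le h(p)$ forces $x=p$.

For the rate, put $P=\bar q/\gamma>1$. Lemma 2.7 with $\sigma=q$ gives $\Delta_n\lesssim R(x_n,u_n)^\gamma$ for large $n$. By Lemma 2.6 and (2.1),
$$\Delta_n^P\lesssim\Delta_n-\Delta_{n+1}+n^{-qr}.$$
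Since $(\Delta_n)$ is nonincreasing, summing from $n$ to $2n-1$ gives $n\Delta_{2n}^P\lesssim\Delta_n+n^{1-qr}$. Put $A_n=n^\rho\Delta_n$. Because $\rho(P-1)\le1$ and $\rho P\le qr$, we obtain $A_{2n}^P\lesssim A_n+1$. As $P>1$, the sequence $(A_{2^k})$ is bounded. Monotonicity now gives $\Delta_n=O(n^{-\rho})$, and (2.1) and (H1) finish the proof. ∎

## 3. Main Results

We run (1.1) together with a sequence of *trials*. Each trial guesses the regularity of the problem and produces centres $c_0,c_1,\dots$ that are meant to satisfy $\|c_k-p\|\le2^{-k}$. The iterates of (1.1) are used to expose wrong guesses.

Fix a list $(a_j,b_j,\eta_j)_{j\ge0}$ of the rational triples with $a_j,\eta_j>0$, in which each such triple occurs infinitely often. Put $\theta_n=1/\log(n+1)$.

**Algorithm 3.1.** Trial $j$ stores a stage number $k$, centres $c_{j,0},\dots,c_{j,k}$ and a closed convex set $Z_j$. Round $n=1,2,\dots$ consists of four steps.

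1. Compute $C_n$ and $x_n$ by one step of (1.1).

2. Let $2^j$ be the largest power of $2$ dividing $n$. If $n=2^j$, create trial $j$ with $k=0$, $c_{j,0}=x_n$ and $Z_j=C_n$. Unless trial $j$ has been discarded, let $k$ be its stage and compute
$$v=\operatorname*{argmin}_{z\in Z_j}\big\{D(z,x_0)+\eta_j2^{b_jk}D(z,c_{j,k})\big\},\qquad u=v+e_n'\in C,$$
where $e'_n$ is an error. Replace $Z_j$ by $Z_j\cap H(u,Tu)$. If $R(v,u)\le\eta_j2^{-a_jk}$, put $c_{j,k+1}=v$ and move the trial to stage $k+1$.

3. Permanently discard every trial $i$ that has a centre $c_{i,l}$ with $\|c_{i,l}-x_n\|>2^{-l}+\theta_n$.

4. Put $w=x_n$, and visit the surviving trials in decreasing order of index. At a trial in stage $k$ with latest centre $c$, replace $w$ by $c$ if $\|w-c\|>2\cdot2^{-k}$. Finally, replace $w$ by $x_n$ if $\|w-x_n\|>2\theta_n$. Output $w_n=w$.

Each round uses at most two evaluations of $T$. No exponent or constant from (H1)–(H3) is an input. As in (1.1), the perturbed evaluation points are known to the algorithm.

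**Theorem 3.2.** *Assume (A), $\liminf\lambda_n>0$ and $e_n\to0$. Then Algorithm 3.1 is well defined, and $w_n$ converges strongly to $p=\operatorname{proj}^f_{F(T)}x_0$. If (H1)–(H3) also hold, the following estimates are valid.*

*(i) Let $q\sigma>\gamma m$ and $\|e_n\|+\|e_n'\|=O(n^{-\nu\zeta})$. Then $\|w_n-p\|=O(n^{-\kappa'})$ for every $\kappa'<\kappa$. If $s,\gamma,\sigma$ are rational, then*
$$\|w_n-p\|=O(n^{-\kappa}).$$
*For any given real exponents, the last estimate holds if the triples $(\sigma/\gamma,\,s-\sigma,\,\eta)$, with $\eta>0$ rational, are also listed infinitely often.*

*(ii) Let $q=s=2$ and $\gamma=\sigma=1$. If $\|e_n\|+\|e_n'\|$ tends to zero geometrically, then so does $\|w_n-p\|$.*

*Proof.* Every $Z_j$ contains $F$, so the minimizers exist. Step 4 ensures $\|w_n-x_n\|\le2\theta_n$, and hence $w_n\to p$ by Proposition 2.8.

Now assume the hypotheses of (i) or (ii), and take $\delta,K$ from Lemma 2.7. There are $n_0$ and $\delta'>0$ such that, for $n\ge n_0$,
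$$\|x_n-p\|\le\theta_n\le1,\tag{3.1}$$
$$v\in C_n,\quad h(v)\le h(p)+\delta'\quad\Longrightarrow\quad\|v-p\|\le\delta.\tag{3.2}$$
Indeed, (3.1) follows from the polynomial rate in Proposition 2.8. For (3.2), Lemma 2.5 gives $D(v,x_n)\le\delta'+h(p)-h(x_n)$, and we apply Lemma 2.4 and $x_n\to p$.

*First, we compare the output with any trial that is never discarded.* Call such a trial permanent. Letting $n\to\infty$ in the test of Step 3 shows that every centre of a permanent trial $j$ satisfies $\|c_{j,k}-p\|\le2^{-k}$.

Suppose that $\|c-p\|\le r$, and that $w$ is replaced by $c$ exactly when $\|w-c\|>2r$. By the triangle inequality, the resulting point $w'$ satisfies
$$\|w'-p\|\le\min\{\|w-p\|,\,3r\}.$$
Fix a permanent trial $j$. For large $n$, all surviving trials of smaller index are permanent, and (3.1) holds. Thus the operations that follow the visit to $j$ in Step 4 cannot increase the error. If $k_j(n)$ is the stage of trial $j$ after round $n$, then
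$$\|w_n-p\|\le3\cdot2^{-k_j(n)}\qquad\text{for all large }n.\tag{3.3}$$

*Second, we find a permanent trial with prescribed exponents.* Fix a listed pair $(a,b)$ with
$$a\ge\sigma/\gamma,\qquad b\le s-\sigma .$$
Let $L$ satisfy $D(p,c)\le L\|c-p\|^s$ for $\|c-p\|\le1$. Choose a rational $\eta\in(0,1)$ with
$$L\eta\le\delta',\qquad K(L\eta+K\eta^\gamma)\le2^{-\sigma}.\tag{3.4}$$
Choose a trial $j$ with triple $(a,b,\eta)$ and $2^j\ge n_0$. Write
$$c_k=c_{j,k},\qquad\mu_k=\eta2^{bk},\qquad\tau_k=\eta2^{-ak},\qquad g_k=h+\mu_kD(\cdot,c_k).$$
Note that $\tau_k^\gamma\le\eta^\gamma2^{-\sigma k}$.

We claim that every centre satisfies $\|c_k-p\|\le2^{-k}$. For $k=0$ this is (3.1). Suppose it holds for $k$. Then $\mu_kD(p,c_k)\le L\eta2^{-\sigma k}$. Every minimizer $v$ computed in stage $k$ belongs to $C_{2^j}$ and satisfies
$$h(v)\le g_k(v)\le g_k(p)\le h(p)+L\eta2^{-\sigma k}.$$
By (3.2), $\|v-p\|\le\delta$. Put $G=g_k(p)-g_k(v)$, so that $0\le G\le h(p)-h(v)+L\eta2^{-\sigma k}$. Lemma 2.7 gives
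$$K^{-1}\|v-p\|^\sigma+G\le L\eta2^{-\sigma k}+K\,R(v,u)^\gamma.\tag{3.5}$$
If the stage ends at this step, then $R(v,u)\le\tau_k$, and (3.4) and (3.5) give $\|c_{k+1}-p\|\le2^{-k-1}$. This proves the claim. By the claim and (3.1), trial $j$ passes every test in Step 3, so it is permanent.

*Third, we count the steps in a stage of this trial.* Take $M$ from Lemma 2.6 for the ball of radius $2$ about $p$. Call a step of stage $k$, made in round $n$, *accurate* if
$$M\|e_n'\|^{q/\nu}\le\tau_k^q/2 .$$
In particular, $\|e_n'\|\le1$ at an accurate step.

Consider an accurate step that does not end the stage, so that $R=R(v,u)>\tau_k$. The next minimizer $v'$ of this trial lies in $H(u,Tu)$ and within $\delta$ of $p$. Lemma 2.6 with $\lambda=1$ gives $D(v',v)\ge R^q/(2M)$. By Lemma 2.5, the gap $G$ decreases by at least
$$(1+\mu_k)R^q/(2M).$$
Throughout the stage, $G$ is nonnegative and nonincreasing, whether or not the steps are accurate.

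For $i\ge0$, consider the accurate steps with $2^i\tau_k<R\le2^{i+1}\tau_k$. At the first of them, (3.5) gives $G\lesssim2^{i\gamma}2^{-\sigma k}$. Their number is therefore at most a constant times
$$\frac{2^{-\sigma k}\,2^{i(\gamma-q)}}{(1+\mu_k)\,\tau_k^q}.$$
Sum over $i$ and use $1+\mu_k\ge\eta2^{k\max\{b,0\}}$. Including its last step, stage $k$ contains $O(2^{\chi k})$ accurate steps, where
$$\chi=aq-\sigma-\max\{b,0\}\ \ge\ aq-m\ \ge\ 0 .$$

*Finally, we convert stages into rounds.* Let $N_k$ be the least round from which the accuracy inequality for stage $k$ always holds. The sequence $(N_k)$ is nondecreasing. Trial $j$ makes one step every $2^{j+1}$ rounds. Hence every stage ends, and the round $t_k$ in which stage $k$ ends satisfies
$$t_k\le\max\{t_{k-1},N_k\}+O(2^{\chi k}),\qquad t_{-1}=2^j.$$
It follows that
$$t_k\le N_k+O\Big(\sum_{i=0}^k2^{\chi i}\Big).\tag{3.6}$$

In case (i), $\chi>0$ and $N_k=O(2^{ak/\zeta})$. Moreover,
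$$a/\zeta=aq-a\gamma m/\sigma\le aq-m\le\chi .$$
Thus $t_k=O(2^{\chi k})$. Since $n<t_{k_j(n)}$, (3.3) gives $\|w_n-p\|=O(n^{-1/\chi})$. At $(a,b)=(\sigma/\gamma,s-\sigma)$ we have $\chi=1/\kappa$. We use this pair if it is listed, and otherwise approximate it by rational pairs with $a\ge\sigma/\gamma$ and $b\le s-\sigma$. This proves (i).

In case (ii), take $a=b=1$. Then $\chi=0$ and $N_k=O(k+1)$, so (3.6) gives $t_k=O(k+1)$. Hence $k_j(n)$ grows at least linearly, and (3.3) proves (ii). ∎

**Corollary 3.3.** *Let $E$ be a Hilbert space and $f=\frac12\|\cdot\|^2$. Assume (A), (H2) and (H3) with rational $\gamma,\sigma$. Let $\liminf\lambda_n>0$ and $e_n=e_n'=0$. If $\sigma>\gamma$, then*
$$\|w_n-p\|=O\big(n^{-\gamma/(2\sigma-2\gamma)}\big).$$
*If $\gamma=\sigma=1$, the convergence is geometric.*

We turn to lower bounds. Given $E$, $f$, $C=E$ and $x_0$, a *deterministic method* evaluates $T$ at one point at a time and outputs $w_n$ after $n$ evaluations. Its evaluation points and outputs may be arbitrary functions of the answers already received. It may know all the exponents, and its evaluations are exact.

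**Theorem 3.4.** *(i) Let the exponents of Definition 2.2 satisfy $q\sigma>\gamma m$. Give $E=\mathbb R\times\ell_m\times\mathbb R$ the $\ell_m$ norm, and put*
$$f(t,\xi,y)=|t|^m+\|\xi\|_m^m+|y|^q,\qquad x_0=(-1,0,0).$$
*For every deterministic method and every positive sequence $\omega_n=o(n^{-\kappa})$, there is $T:E\to E$ such that (A) and (H1)–(H3) hold and*
$$\limsup_{n\to\infty}\frac{\|w_n-p\|}{\omega_n}=\infty .$$

*(ii) Let $E=\mathbb R$, $f(x)=x^2/2$ and $x_0=0$. For every deterministic method there is $T$ satisfying (A) and (H1)–(H3), with $q=s=2$ and $\gamma=\sigma=1$, such that $|w_n-p|\ge7^{-n-1}$ for all $n$.*

In (i), the setting is Hilbert space with $f=\|\cdot\|^2$ when $q=s=2$. It is $\ell_q$ with $f=\|\cdot\|^q$ when $\sigma=q$.

*Proof.* (i) Since $s\le m\le q$, Remark 2.3 shows that $f$ satisfies (H1) and the requirements of (A).

*Parameters.* Put $\beta=1-\gamma m/(q\sigma)\in(0,1)$. Choose $\pi_k\in(0,1)$ with $\sum_{k\ge1}\pi_k^\beta\le1/2$. Then choose positive integers $n_1<n_2<\cdots$ such that
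$$B_k:=\pi_k(2n_k)^{-\kappa}\ge k\,\omega_{n_k}.$$
Partition $\mathbb N$ into consecutive blocks $I_k$ of size $2n_k$. For $i\in I_k$, set
$$\delta_i=B_k(2n_k)^{-1/m},\qquad r_i=\delta_i^{\gamma m/q}.$$
Then $(\delta_i)\in\ell_m$ and $r_i\to0$. Using $(\kappa m+1)\gamma/q=\kappa\sigma$ and $B_k^m\le B_k^\sigma$, we obtain
$$B_k\,r_i^{-1/\sigma}=\pi_k^\beta\quad(i\in I_k),\qquad \sum_i\frac{\delta_i^m}{r_i}\le\sum_k\pi_k^{\beta\sigma}\le\frac12.\tag{3.7}$$

Let $\Xi=\{\xi:|\xi_i|\le\delta_i\text{ for all }i\}$. For signs $\varepsilon_i=\pm1$, to be chosen below, and $J\subset\mathbb N$, define
$$\varphi_i(\xi)=r_i\Big(1-\frac{\varepsilon_i\xi_i}{\delta_i}\Big),\qquad F_J=\{(t,\xi,0):\xi\in\Xi,\ t\ge\varphi_i(\xi)\text{ for all }i\in J\}.$$
These sets are closed and convex. Put $F=F_{\mathbb N}$ and $p=(0,(\varepsilon_i\delta_i)_i,0)\in F$.

*Growth.* Let $z=(t,\xi,0)\in F$. Then $t\ge0$ and
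$$0\le\delta_i-\varepsilon_i\xi_i\le\delta_i\min\{2,t/r_i\}\le2\delta_i(t/r_i)^{1/\sigma}.$$
Summing the norms of the blocks and using (3.7) gives $\|z-p\|\le t+t^{1/\sigma}$. Also, by convexity of $h$ and (3.7),
$$h(z)-h(p)\ge mt-m\sum_i\delta_i^{m-1}(\delta_i-\varepsilon_i\xi_i)\ge mt/2 .$$
Thus, for every choice of signs, $p=\operatorname{proj}^f_Fx_0$ and the inequality in (H3) holds on $F$ near $p$.

*The answers.* We maintain a finite set $J$, initially empty, of indices whose signs have been fixed. A repeated query receives its earlier answer.

For a new query $u=(t,\xi,y)$, let $\bar\xi$ be the coordinatewise truncation of $\xi$ to $\Xi$. Choose $i\notin J$ maximizing $r_i(1+|\bar\xi_i|/\delta_i)$. The maximum exists because $r_i\to0$. Fix $\varepsilon_i$ so that $\varepsilon_i\bar\xi_i\le0$, and add $i$ to $J$. However the remaining signs are chosen, we now have
$$\sup_{i\in\mathbb N}\varphi_i(\bar\xi)=\max_{i\in J}\varphi_i(\bar\xi).\tag{3.8}$$
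Put $v=\operatorname{proj}^f_{F_J}u$ and $\Lambda=D(v,u)$. Answer with
$$Tu=v+(0,0,y'),\qquad\text{where }(q-1)|y'|^q=\Lambda\text{ and }yy'\le0 .$$

After $n_k$ answers, the output $w_{n_k}$ is determined, and at least $n_k$ signs in $I_k$ are still free. Fix each of them so that its product with the corresponding coordinate of $w_{n_k}$ is nonpositive, and add these indices to $J$. Then
$$\|w_{n_k}-p\|\ge2^{-1/m}B_k\ge k\,\omega_{n_k}/2.\tag{3.9}$$
Every sign is eventually fixed. At points that are never queried, define $Tu=\operatorname{proj}^f_Fu$.

*Properties of $T$.* The mapping fixes each point of $F$. For a queried point $u$ and $z\in F\subset F_J$, Lemma 2.5 gives
$$D(z,Tu)=D(z,v)+(q-1)|y'|^q=D(z,v)+D(v,u)\le D(z,u).$$
The same lemma gives $D(z,Tu)\le D(z,u)$ at all other points.

We next prove that, on every bounded set,
$$\operatorname{dist}(u,F)\lesssim\|u-Tu\|^\gamma.\tag{3.10}$$
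This is clear at unqueried points. Let $u$ be queried, let $J$ be the set used in its answer, and write $v=(t',\xi',0)$. Since $\Lambda\le D(p,u)$, both $\Lambda$ and $v$ stay bounded when $u$ does. Hence $\|u-v\|\lesssim\Lambda^{1/q}\lesssim\Lambda^{\gamma/q}$.

Let $i\in J$ attain the maximum in (3.8), and put $\vartheta=|\bar\xi_i-\xi_i'|/\delta_i\le2$. The point $(\max\{t',\varphi_i(\bar\xi)\},\bar\xi,0)$ lies in $F$. Since $t'\ge\varphi_i(\xi')$ and $\|\xi-\bar\xi\|\le\|\xi-\xi'\|$, it follows that
$$\operatorname{dist}(u,F)\le\|u-v\|+r_i\vartheta .$$
Let $d_m$ be the Bregman distance of $|\cdot|^m$ on $\mathbb R$. The number $\bar\xi_i$ lies between $\xi'_i$ and $\xi_i$. Monotonicity along rays, homogeneity, and (H1) on $[-1,1]$ give
$$\Lambda\ge d_m(\xi_i',\xi_i)\ge d_m(\xi'_i,\bar\xi_i)\gtrsim\delta_i^m\vartheta^q .$$
Therefore
$$r_i\vartheta\le2r_i\vartheta^\gamma=2(\delta_i^m\vartheta^q)^{\gamma/q}\lesssim\Lambda^{\gamma/q}.$$
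On the other hand, $\|u-Tu\|\ge|y-y'|\ge|y'|\gtrsim\Lambda^{1/q}$. This proves (3.10).

Since $F$ is closed, (3.10) gives $F(T)=F$, the closedness condition of Definition 2.1, and (H2). Now (3.9) proves (i).

(ii) Start with $I_0=[0,1]$. After $n$ answers, both $w_n$ and the next query $u$ are determined. Divide $I_n$ into seven equal closed intervals. A given point is at distance less than $7^{-n-1}$ from at most three of them. Hence one of them, $I_{n+1}$, is at distance at least $7^{-n-1}$ from both $w_n$ and $u$.

If $u$ is new, let $Tu$ be the point of $I_{n+1}$ nearest to $u$. Otherwise repeat the earlier answer. Let $p$ be the common point of the $I_n$, and put $Tu=p$ at all unqueried points. For every $u$, the point $Tu$ lies between $u$ and $p$, and $|u-p|\le2|u-Tu|$. Thus $F(T)=\{p\}$, all the hypotheses hold, and $|w_n-p|\ge7^{-n-1}$. ∎

Proposition 2.8 and Theorem 3.4 with $\sigma=q$ give the following result for the original algorithm.

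**Corollary 3.5.** *Assume (A), (H1), (H2) and $\|e_n\|=O(n^{-\nu/(q-\gamma)})$. Suppose either that $\lambda_n\equiv1$, or that $q=s=2$ and $\liminf\lambda_n>0$. Then the iterates (1.1) satisfy*
$$\|x_n-p\|=O\big(n^{-\gamma/(q(q-\gamma))}\big).$$
*On $\ell_q$ with $f=\|\cdot\|^q$, no deterministic method guarantees a better order under these hypotheses.*

For $\sigma<q$, the iteration (1.1) need not be optimal.

**Example 3.6.** Let $C=E$ be the Hilbert space $\mathbb R\times\ell_2$, with $f=\frac12\|\cdot\|^2$, $x_0=0$ and $p=(1,0)$. For $k\ge0$, put
$$t_k=\frac{k}{k+1},\qquad d_k=t_{k+1}-t_k=\frac1{(k+1)(k+2)},$$
and choose disjoint index sets $I_k$ of size $k^2$. List half-spaces $H_0,H_1,\dots$ in groups $k=0,1,\dots$. Group $k$ consists of the half-spaces $\{(t,\xi):t+\xi_i\ge t_{k+1}\}$ for $i\in I_k$, followed by $\{(t,\xi):t\ge t_{k+1}\}$. All of them contain $p$.

Let $z_n$ be the projection of $0$ onto $\bigcap_{l<n}H_l$. Suppose that $H_n$ belongs to group $k$, and let $J\subset I_k$ index the constraints of that group already imposed. Then
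$$z_n=(t_k,d_k\mathbf 1_J)=(t_k-|J|d_k)(1,0)+d_k\sum_{i\in J}(1,\mathbf 1_{\{i\}}).$$
Indeed, this point is feasible, and since $k^2d_k\le t_k$ it is a nonnegative combination of the normals of active constraints. Consequently,
$$(k+1)^{-2}\le\|z_n-p\|^2\le2(k+1)^{-2}\le4d_k,\qquad \operatorname{dist}(z_n,H_n)\ge d_k/\sqrt2 .$$

The points $z_n$ are distinct. Let $Tz_n$ be the reflection of $z_n$ in the boundary of $H_n$, and let $Tu=p$ elsewhere. Then $F(T)=\{p\}$ and $H(z_n,Tz_n)=H_n$. Moreover, $\|u-p\|\lesssim\|u-Tu\|^{1/2}$ on bounded sets. Thus (A) and (H1)–(H3) hold with $q=s=2$, $\gamma=1/2$ and $\sigma=1$.

With $\lambda_n\equiv1$ and no errors, (1.1) produces $x_n=z_n$. Since $n$ is of order $k^3$, the error $\|x_n-p\|$ has exact order $n^{-1/3}$. On the same mapping, Corollary 3.3 gives $\|w_n-p\|=O(n^{-1/2})$.

**Remark 3.7.** For $\sigma=1$, Corollary 3.3 reaches the exponent of [10] with the nearest fixed point as the limit, and without continuity of $T$. For $\sigma=2$ its exponent is $\gamma/(4-2\gamma)$. We claim no priority for that upper bound in Euclidean space; compare [12].

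Halpern's iteration $x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n$ with $\sum\alpha_n=\infty$ cannot guarantee any of our rates with exponent greater than $1$. For $T\equiv p\ne x_0$, its errors $\alpha_n\|x_0-p\|$ are not summable.

## 4. Conclusions

Algorithm 3.1 converges strongly to $\operatorname{proj}^f_{F(T)}x_0$ under the hypotheses of Theorem CWYZ. Under (H1)–(H3) and the stated decay of the errors, it reaches the optimal exponent $\gamma/(q\sigma-\gamma\max\{s,\sigma\})$ without knowing the regularity of the problem. It does so exactly for rational $s,\gamma,\sigma$, and up to an arbitrarily small loss otherwise. Some regularity assumption is unavoidable: letting $\gamma\to0$ in Theorem 3.4 shows that (A) alone permits no guaranteed polynomial rate, even in Hilbert space.

The upper bounds count evaluations of $T$, and their constants depend on the problem and may be very large. The polynomial lower bounds concern deterministic methods on the stated infinite-dimensional spaces. They do not exclude faster methods in a fixed finite dimension or for smaller classes, such as nonexpansive mappings.

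## References

1. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
2. K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.* 279 (2003), 372–379.
3. S. Matsushita and W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, *J. Approx. Theory* 134 (2005), 257–266.
4. H. H. Bauschke and P. L. Combettes, Construction of best Bregman approximations in reflexive Banach spaces, *Proc. Amer. Math. Soc.* 131 (2003), 3757–3766.
5. W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 341 (2008), 276–286.
6. S. Reich and S. Sabach, A projection method for solving nonlinear problems in reflexive Banach spaces, *J. Fixed Point Theory Appl.* 9 (2011), 101–116.
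7. J. Chen, Z. Wan, L. Yuan and Y. Zheng, Approximation of fixed points of weak Bregman relatively nonexpansive mappings in Banach spaces, *Int. J. Math. Math. Sci.* 2011, Article ID 420192.
8. H. H. Bauschke, J. Chen and X. Wang, A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings, arXiv:1309.6402.
9. M. O. Uba, Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427.
10. J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.* 27 (2017), 1–33.
11. J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. International Conference on Machine Learning*, 2022.
12. P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
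13. K. C. Kiwiel, A bundle Bregman proximal method for convex nondifferentiable minimization, *Math. Program.* 85 (1999), 241–258.
14. A. S. Nemirovskii and Yu. E. Nesterov, Optimal methods of smooth convex minimization, *USSR Comput. Math. Math. Phys.* 25 (1985), 21–30.
15. J. Renegar and B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, *Found. Comput. Math.* 22 (2022), 211–256.
16. L. A. Levin, Universal sequential search problems, *Problems Inform. Transmission* 9 (1973), 265–266.
17. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990), 454–466.
18. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
19. C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015), 1–14.
20. Z.-B. Xu and G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.* 157 (1991), 189–210.
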